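\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\Ob}{\mathcal O}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title[A short proof of the data-based image representation]
{A short proof of the data-based image representation of minimal
continuous-time LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Othmane, Schmitz, Worthmann and Fla{\ss}kamp gave a formula for an image
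representation of a controllable and observable single-output system in terms
of one noise-free trajectory with persistently exciting input. We give a short,
self-contained proof of this formula, with its summation limit corrected, for
all square integrable trajectories. The main observation is that a solution of
a differential-algebraic equation in staircase form gains one derivative per
stair. The proof needs no Kronecker structure, minimal bases or approximation
argument, and it applies to any number of outputs.
\end{abstract}

\maketitle

\section{Introduction}

A single sufficiently rich experiment determines all trajectories of a
controllable linear time-invariant (LTI) system. In discrete time this is the
fundamental lemma of Willems et al.~\cite{WRMD}. Continuous-time counterparts
include \cite{RCW}, \cite{LMR} and \cite{SFRW}. The last of these describes
trajectories by a data Gramian and a parameter that has to solve a
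differential-algebraic equation (DAE).

Othmane, Schmitz, Worthmann and Fla{\ss}kamp \cite[Theorem~6]{OSWF} turned this
description into an image representation for systems with one output. They
bring the pencil of the DAE into staircase form and invert a unimodular
completion of it. Their argument combines the fundamental lemma and a
positivity result for the state--input Gramian, both from \cite{SFRW}, with a
block Toeplitz factorization, the Hautus test and the embedding theorem of
\cite{BV}. It is carried out for trajectories of Sobolev class $H^n$, where $n$
is the system order. Reis, Schmitz and Worthmann \cite[Corollary~4.2]{RSW}
cover all $L^2$ trajectories and allow several outputs. Starting from the same
results of \cite{SFRW}, they determine the Kronecker structure of the pencil,
apply the theory of minimal bases, obtain the regularity of the latent variable
from an auxiliary differential equation, and finish by approximation with
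smooth trajectories.

This note gives a direct proof for controllable and observable systems and
exact, persistently exciting data. It uses only linear algebra, the Kalman rank
conditions and basic facts on distributions. A division with remainder
identifies the left kernel of the Gramian, and cancelling a scalar factor
$\lambda-s$ then shows that the staircase form exists. The rest is a count
along the stairs. If the Gramian involves derivatives of order less than $L$,
then the latent variable on stair $i$ lies in $H^{i-L}$, and the columns it
multiplies have degree at most $i-L$. Hence each latent variable is either
square integrable or multiplied by zero. We allow several outputs because the
proof is the same. That extension is due to \cite{RSW}, whose further results
on Kronecker and controllability indices are not reproved here.

Two details of the statement in \cite{OSWF} need adjustment. First, the sum in
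\cite[(18)]{OSWF} ends at $n-1$, whereas the inversion formula
\cite[(17)]{OSWF} behind it ends at $\eta-1$ for a nilpotency index $\eta$. We
prove the theorem with $\eta-1$. We also show that the printed limit is valid
exactly when the input matrix has rank at least two. Second, the formula
produces more columns than there are inputs. We show that the surplus columns
vanish.

Several ingredients are known. Eliminating the state with the characteristic
polynomial is a standard step in proofs of the fundamental lemma, see
\cite{WRMD,WDCT,BIPCDA,SFRW}. The staircase reduction is due to Van
Dooren~\cite{VD}, and its unimodular completion to Beelen and Van
Dooren~\cite{BV}. For the degrees of the resulting kernel vectors,
see~\cite{NV}. Identity~\eqref{eq:jetM} below and its use for comparing degrees
appear in \cite[(4.8) and Theorem~4.1]{RSW}. The simplification comes from
working with distributions throughout and reading off regularity from the
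staircase itself.

Section~\ref{sec:setting} fixes the setting and analyzes the Gramian.
Section~\ref{sec:image} proves the theorem, Section~\ref{sec:examples} gives
two examples, and Section~\ref{sec:conclusion} concludes. The summation limit
is treated in Appendix~\ref{app:limit}.

\textbf{Notation.} The symbol $\col$ stacks matrices vertically, and blocks
without rows or columns are allowed. All signals live on a bounded open
interval $\I\neq\emptyset$, and $\partial$ is the distributional derivative.
For an integer $r\geq0$, $H^r$ is the usual Sobolev space, with $H^0=L^2$, and
$H^{-r}:=\partial^rL^2$. Membership of vectors is meant componentwise. Since
$\I$ is bounded and only constants have derivative zero, we have
$H^{r+1}\subset H^r$ and
\begin{equation}\label{eq:scale}
  f\in H^{r+1}\iff \partial f\in H^r\qquad(r\in\mathbb Z).
\end{equation}
Let $X$ be a constant matrix with pseudo-inverse $X^\dagger$. A vector
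distribution $v$ has the form $Xg$ if and only if $\xi v=0$ for all constant
rows $\xi$ with $\xi X=0$. In that case $v=XX^\dagger v$, as one sees by taking
for $\xi$ the rows of $I-XX^\dagger$.

\section{Setting and data}\label{sec:setting}

We first describe the system class and then the information contained in the
data.

\subsection{Systems and image representations}
Consider
\begin{equation}\label{eq:sys}
  \partial x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
with real matrices, $n\geq1$ states, $m\geq1$ inputs and $p\geq1$ outputs. Its
\emph{behavior} $\B$ consists of all $w=\col(u,y)\in L^2$ for which
\eqref{eq:sys} holds with some $x\in H^1$. A real polynomial matrix $M$
\emph{represents} $\B$ if
\begin{equation}\label{eq:imrep}
  \B=\{w\in L^2\mid w=M(\partial)\ell\text{ for some }\ell\in L^2\}.
\end{equation}
If, in addition, $M$ has $m$ columns, it is an \emph{image representation} with
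\emph{latent variable}~$\ell$.

Put $\Ob_j:=\col(C,CA,\dots,CA^{j-1})$. For an observable system, the
\emph{lag} $\mathfrak l(\B)$ is the least $j\geq1$ with $\rank\Ob_j=n$. Let
$T(s):=D+C(sI-A)^{-1}B$ and $\chi(s):=\det(sI-A)$. Applying the adjugate of
$\partial I-A$ to the state equation gives
\begin{equation}\label{eq:elim}
  \chi(\partial)x=\adj(\partial I-A)Bu,\qquad
  \chi(\partial)y=(\chi T)(\partial)u.
\end{equation}
For real $\lambda$ with $\chi(\lambda)\neq0$ and constant vectors $u_0,y_0$, it
follows that
\begin{equation}\label{eq:exp}
  e^{\lambda t}\col(u_0,y_0)\in\B\iff y_0=T(\lambda)u_0.
\end{equation}
For the implication from right to left, take
$x=e^{\lambda t}(\lambda I-A)^{-1}Bu_0$.

\subsection{The data Gramian and its pencil}
The hypotheses of \cite[Theorem~6]{OSWF} are the case $p=1$, $L=n+1$ of the
following.

\begin{assumption}\label{as}
The pair $(A,B)$ is controllable, $(C,A)$ is observable, and
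$L\geq\mathfrak l(\B)+1$. The input of the data trajectory
$\bar w=\col(\bar u,\bar y)\in\B$ is persistently exciting of order $L+n$. That
is, $\bar u\in H^{L+n-1}$, and the scalar components of
$\bar u,\partial\bar u,\dots,\partial^{L+n-1}\bar u$ are linearly independent.
\end{assumption}

Define
\[
  J(s):=\diag\bigl(\col(I_m,sI_m,\dots,s^{L-1}I_m),\,
  \col(I_p,sI_p,\dots,s^{L-1}I_p)\bigr).
\]
The data Gramian is $\Gamma:=\int_\I\overline W\,\overline W^\top\mathrm dt$,
where $\overline W:=J(\partial)\bar w$. Part~(ii) of the next lemma is the
fundamental lemma of \cite{SFRW} in a form that asks for no smoothness of $w$.

\begin{lemma}\label{lem:data}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(i)] A complex row vector $\xi$ satisfies $\xi\Gamma=0$ if and only if
the rational row $\xi J(s)\col(I_m,T(s))$ is zero.
\item[(ii)] A signal $w\in L^2$ lies in $\B$ if and only if
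$J(\partial)w=\Gamma g$ for some distribution~$g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Through $\xi J=[\alpha\ \ \beta]$, the rows $\xi$ correspond bijectively to the
pairs of polynomial rows $\alpha$ and $\beta=\sum_j\beta_js^j$ of degree less
than $L$. Division with remainder gives
\[
  \beta(s)C=\gamma(s)(sI-A)+c,\qquad c=\textstyle\sum_j\beta_jCA^j.
\]
Put $\delta:=\alpha+\beta D+\gamma B$, which has degree less than $L$. Then,
for every solution of \eqref{eq:sys},
\begin{equation}\label{eq:div}
  \xi J(\partial)w=\delta(\partial)u+cx,\qquad
  \alpha+\beta T=\delta+c(sI-A)^{-1}B.
\end{equation}

(i) The last term in \eqref{eq:div} is $\sum_{j\geq0}cA^jBs^{-j-1}$. By
controllability, $\alpha+\beta T=0$ is therefore equivalent to $(\delta,c)=0$.
In this case $\xi J(\partial)$ annihilates all of $\B$, and in particular
$\xi\Gamma=0$. Conversely, $\xi\Gamma=0$ gives
$\int_\I|\xi\overline W|^2\,\mathrm dt=0$, so
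$\delta(\partial)\bar u+c\bar x=0$ for the state $\bar x$ of $\bar w$. Apply
$\chi(\partial)$. By \eqref{eq:elim}, the polynomial row
\[
  \chi\delta+c\adj(sI-A)B=\chi\cdot(\alpha+\beta T)
\]
annihilates $\bar u$. Its degree is less than $L+n$, so it is zero by
persistency of excitation.

(ii) We have just seen that $\xi\Gamma=0$ implies $\xi J(\partial)w=0$ for all
$w\in\B$. This proves necessity. For sufficiency, subtract from $w$ an element
of $\B$ with the same input, so that $u=0$. For every $\beta$ with $c=0$, the
choice $\alpha=-\beta D-\gamma B$ gives $\xi\Gamma=0$ and hence
$\beta(\partial)y=0$. Since $c=[\beta_0\ \cdots\ \beta_{L-1}]\Ob_L$, this means
that $\col(y,\dots,\partial^{L-1}y)=\Ob_Lx$ for some distribution $x$.
Comparing consecutive blocks yields $\Ob_{L-1}(\partial x-Ax)=0$. As
$\Ob_{L-1}$ is injective, $x=e^{At}x_0$ for some $x_0$, and $y=Cx$. Thus
$w\in\B$.
\end{proof}

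For $v=\col(u_0,\dots,u_{L-1},y_0,\dots,y_{L-1})$, let $S_0v$ arise by deleting
$u_{L-1}$ and $y_{L-1}$, let $S_1v$ arise by deleting $u_0$ and $y_0$, and let
$\Pi v:=\col(u_0,y_0)$. For polynomial vectors $v$, these selection matrices
satisfy
\begin{equation}\label{eq:shift}
  \Pi J=I,\qquad S_1J=sS_0J,\qquad (sS_0-S_1)v=0\ \Longrightarrow\ v=J\Pi v.
\end{equation}
The \emph{data pencil} $sE_0-A_0$ of \cite{OSWF} has $E_0:=S_0\Gamma$ and
$A_0:=S_1\Gamma$. As there, we write
$\Pi\Gamma=\col(\Gamma_{\bar u},\Gamma_{\bar y})$.

\begin{corollary}\label{cor:pencil}
Under Assumption~\ref{as}, the pair $(E,F)=(E_0,A_0)$ satisfies
\begin{equation}\label{eq:left}
  \zeta(\lambda E-F)=0\ \Longrightarrow\ \zeta E=0
  \qquad\text{for all $\lambda\in\C$ and complex rows $\zeta$.}
\end{equation}
Moreover, $\rank E_0=(L-1)m+n$. For $p=1$ and $L=n+1$, this is the number of
rows of $E_0$.
\end{corollary}

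\begin{proof}
If $\zeta(\lambda S_0-S_1)\Gamma=0$, then Lemma~\ref{lem:data}(i) and
\eqref{eq:shift} give $(\lambda-s)\,\zeta S_0J\col(I_m,T)=0$. Cancel
$\lambda-s$ and apply the lemma again to obtain $\zeta S_0\Gamma=0$.

The rows $\xi=\zeta S_0$ correspond to the pairs $(\alpha,\beta)$ of degree
less than $L-1$. On these, the linear map $\xi\mapsto(\delta,c)$ has the same
kernel as $\xi\mapsto\xi\Gamma$. Since $\rank\Ob_{L-1}=n$, its range consists
of all $(\delta,c)$ with $\deg\delta<L-1$ and has dimension $(L-1)m+n$.
\end{proof}

\section{Image representation from exact data}\label{sec:image}

We now recall the construction of \cite{OSWF}, check that it can be carried
out, and prove that it represents $\B$.

\subsection{Staircase reduction}
A \emph{staircase form} of $sE_0-A_0$ is given by orthogonal matrices $Q$, $Z$
with $Q^\top(sE_0-A_0)Z=\col(sE_1-A_1,\,0)$ and
\begin{equation}\label{eq:stair}
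  sE_1-A_1=\begin{bmatrix}
  -A_{1,1}&sE_{1,2}-A_{1,2}&\cdots&sE_{1,k}-A_{1,k}\\
  &\ddots&\ddots&\vdots\\
  &&-A_{k-1,k-1}&sE_{k-1,k}-A_{k-1,k}\\
  &&&-A_{k,k}
  \end{bmatrix},
\end{equation}
where every $A_{i,i}$ is surjective and every $E_{i,i+1}$ is injective. If
$p=1$ and $L=n+1$, the zero rows below $sE_1-A_1$ are absent by
Corollary~\ref{cor:pencil}. This is the form that \cite{OSWF} computes with the
algorithm of \cite{OV}. There the $A_{i,i}$ are also triangular, which we do
not need.

\begin{lemma}\label{lem:stair}
Every real pencil $sE-F$ satisfying \eqref{eq:left} has a staircase form.
\end{lemma}

\begin{proof}
We use induction on the number of columns. If there are none, take $k=0$.
Otherwise we claim that $\ker E\neq\{0\}$. Condition \eqref{eq:left} says that
$\im E\subset\im(\lambda E-F)$ for all $\lambda\in\C$. For $\lambda=0$ it gives
$E=FY$ with $Y$ square. If $E$ were injective, $Y$ would have a nonzero
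eigenvalue $1/\lambda$. Then $\lambda E-F=F(\lambda Y-I)$ would have smaller
rank than $E$, a contradiction.

In orthonormal bases that begin with bases of $\ker E$ and of $F\ker E$, the
pencil reads
\[
  \begin{bmatrix}-A_{1,1}&sE'-F'\\0&sE''-F''\end{bmatrix}
\]
with $A_{1,1}$ surjective and $\col(E',E'')$ injective. The corner $sE''-F''$
inherits \eqref{eq:left}, as one sees by padding $\zeta$ with zeros. Bring it
into staircase form. If it has any columns, the first block column of $E''$ is
now zero, so the block $E_{1,2}$ above it is injective.
\end{proof}

For $1\leq i<k$, let $\widehat E_i$ be the part of $E_1$ in block rows
$i,\dots,k-1$ and block columns $i+1,\dots,k$. It is block upper triangular
with injective diagonal blocks, so $\widehat E_i$ is injective.

\subsection{Unimodular completion}
Choose any matrices $K_i$ such that $\col(A_{i,i},K_i)$ is square and
invertible. Let $P$ be the permutation matrix that moves the rows of each $K_i$
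directly below those of $A_{i,i}$ in
\[
  sE_3-A_3:=P\begin{bmatrix}sE_1-A_1\\-\diag(K_1,\dots,K_k)\end{bmatrix}.
\]
The subscripts follow \cite{OSWF}. The matrix $A_3$ is block upper triangular
with invertible diagonal blocks, and $E_3$ is strictly block upper triangular.
So $N:=E_3A_3^{-1}$ is strictly block upper triangular too. If $\eta$ denotes
its nilpotency index, then $sE_3-A_3$ has the polynomial inverse
$-A_3^{-1}\sum_{j<\eta}s^jN^j$. Put
\[
  V(s)=[V_1(s)\ \cdots\ V_k(s)]:=(sE_3-A_3)^{-1}P\begin{bmatrix}0\\I\end{bmatrix},
\]
where $V_i$ has one column for each row of $K_i$. By construction
$(sE_1-A_1)V=0$, and for distributions $z=\col(z_1,\dots,z_k)$ and
$\ell=\col(\ell_1,\dots,\ell_k)$,
\begin{equation}\label{eq:param}
  z=V(\partial)\ell\iff
  E_1\partial z=A_1z\ \text{ and }\ \ell_i=-K_iz_i\text{ for all }i.
\end{equation}
The $i$-th block column of $P\col(0,I)$ is supported in block row $i$, so $N^i$
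annihilates it. Hence $\deg V_i\leq i-1$.

\subsection{The representation theorem}
For $p=1$ and $L=n+1$, the following is \cite[Theorem~6]{OSWF} with the two
adjustments named in the introduction.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the data pencil has a staircase form. For every such
form and every choice of the $K_i$ as above, the matrix
\begin{equation}\label{eq:M}
  M(s)=-\begin{bmatrix}\Gamma_{\bar u}\\\Gamma_{\bar y}\end{bmatrix}
  ZA_3^{-1}\sum_{j=0}^{\eta-1}s^j\bigl(E_3A_3^{-1}\bigr)^j
  P\begin{bmatrix}0\\I\end{bmatrix}
\end{equation}
represents $\B$. Moreover, $M=[0\ \ M_*]$, where $M_*$ has $m$ columns and is
thus an image representation of $\B$. Its latent variable is unique and is
obtained from $w$ by a differential operator with constant coefficients.
\end{theorem}

\begin{proof}
A staircase form exists by Corollary~\ref{cor:pencil} and
Lemma~\ref{lem:stair}. We have $M=\Pi\Gamma ZV$, with block columns
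$M_i=\Pi\Gamma ZV_i$.

\emph{Step 1: degrees.} Since $(sS_0-S_1)\Gamma ZV=(sE_0-A_0)ZV=0$, the
implication in \eqref{eq:shift} gives
\begin{equation}\label{eq:jetM}
  \Gamma ZV=JM.
\end{equation}
By Lemma~\ref{lem:data}(ii), every $w=M(\partial)\ell\in L^2$ therefore lies in
$\B$. Multiplication by $J$ raises the degree of a nonzero column by $L-1$,
whereas $\deg V_i\leq i-1$. Hence
\begin{equation}\label{eq:deg}
  \deg M_i\leq i-L,\qquad\text{and in particular $M_i=0$ for $i<L$.}
\end{equation}
Put $M_*:=[M_L\ \cdots\ M_k]$.

\emph{Step 2: regularity.} Given $w\in\B$, set
\[
  z:=Z^\top\Gamma^\dagger J(\partial)w,\qquad \ell_i:=-K_iz_i.
\]
Lemma~\ref{lem:data}(ii) gives $\Gamma Zz=J(\partial)w$, so
$E_1\partial z=A_1z$ by \eqref{eq:shift}. From \eqref{eq:param} and
\eqref{eq:deg} we obtain
\[
  w=\Pi\Gamma Zz=M(\partial)\ell=M_*(\partial)\ell_*,\qquad
  \ell_*:=\col(\ell_L,\dots,\ell_k).
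\]
We claim that
\begin{equation}\label{eq:gain}
  z_i,\dots,z_k\in H^{i-L}\qquad(1\leq i\leq k).
\end{equation}
This holds for $i=1$ because $\deg J=L-1$. If it holds for some $i<k$, then
block rows $i,\dots,k-1$ of $E_1\partial z=A_1z$ express
$\widehat E_i\,\partial\col(z_{i+1},\dots,z_k)$ as a constant matrix times
$\col(z_i,\dots,z_k)\in H^{i-L}$. Since $\widehat E_i$ is injective,
\eqref{eq:scale} yields the claim for $i+1$. In particular $\ell_*\in L^2$.
Thus $M_*$, and with it $M$, represents $\B$.

\emph{Step 3: uniqueness and number of columns.} Suppose that
$M(\partial)\ell=0$, and put $z=V(\partial)\ell$. Then $\Gamma Zz=0$ by
\eqref{eq:jetM}, so $E_1z=0$. Injectivity of $\widehat E_1$ gives $z_i=0$, and
hence $\ell_i=0$, for all $i\geq2$. As $L\geq2$, the operator $M_*(\partial)$
is injective. Its inverse on $\B$ is the differential operator $w\mapsto\ell_*$
of Step~2. Fix a real $\lambda$ with $\chi(\lambda)\neq0$. Both operators
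preserve signals of the form $e^{\lambda t}$ times a constant vector. By
\eqref{eq:exp}, the signals of this form in $\B$ make up a space of dimension
$m$. Hence $\ell_*$ has $m$ components.
\end{proof}

The last result settles where the sum may be cut off. Its proof is in
Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
In the setting of Theorem~\ref{thm:main}, $\deg M\leq n$, so the upper limit in
\eqref{eq:M} can be replaced by $n$. If $\rank B\geq2$, it can be replaced by
$n-1$. If $\rank B=1$, no polynomial matrix of degree less than $n$
represents $\B$.
\end{proposition}

\section{Examples}\label{sec:examples}

After Lemma~\ref{lem:data}, we used no property of $\Gamma$ beyond that lemma,
whose assertions depend only on $\im\Gamma$. We may therefore compute with any
matrix that has the same image, cf.\ \cite[Remark~3]{OSWF}.

\subsection{The integrator}
Let $\partial x=u$, $y=x$ with $n=m=p=1$ and $L=2$. By Lemma~\ref{lem:data}(i),
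$\im\Gamma$ is the hyperplane $y_1=u_0$. Replace $\Gamma$ by the matrix of the
map $\col(g_0,\dots,g_3)\mapsto\col(g_2,g_1,g_3,g_2)$. Then
\[
  sE_0-A_0=\left[\begin{array}{cc|c|c}0&-1&s&0\\\hline0&0&-1&s\end{array}\right]
\]
is in staircase form with $k=3$ and an empty last block row. The choices
$K_1=[1\ \ 0]$, $K_2$ empty and $K_3=1$ give
\[
  M(s)=-\begin{bmatrix}0&s\\0&1\end{bmatrix}.
\]
The three stairs carry $z_1=\col(0,\partial u)\in H^{-1}$, $z_2=u\in L^2$ and
$z_3=y\in H^1$, as in \eqref{eq:gain}. Ending the sum at $n-1=0$ would delete
the entry $s$ and force $u=0$.

\subsection{Unimodularity alone does not suffice}
Now let $u=\col(u_a,u_b)$, $\partial x=u_a$, $y=x$ and $L=2$. Parameterize
$\im\Gamma$ by $\col(g_0,\dots,g_5)$ so that $g_0$ is unused and
$g_1,\dots,g_5$ stand for $y,u_a,\partial u_a,u_b,\partial u_b$. The pencil
then encodes
\[
  sg_1=g_2,\qquad sg_2=g_3,\qquad sg_4=g_5.
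\]
The constant rows $\ell_0=g_0$, $\ell_1=g_1+g_5$ and $\ell_2=g_4$ complete it
to a unimodular pencil, and inversion gives $u_b=\ell_2$ and
$y=\ell_1-\partial\ell_2$. For the trajectory with $u_a=y=0$ and a unit step
$u_b$, the variable $\ell_1$ must be a Dirac impulse. So this completion does
not represent $\B$. The identity \eqref{eq:imrep} thus depends on the
completion respecting the stairs, which is what Steps~1 and~2 use.

\section{Concluding remarks}\label{sec:conclusion}

For a controllable and observable system and exact, persistently exciting data,
the staircase formula represents the whole $L^2$ behavior. The reason is that
the number $i-L$ bounds the degree on stair $i$ from above and the regularity
on that stair from below. The proof relies on exact rank decisions and gives no
error bounds for noisy data. For such bounds, the left inverses of the matrices
$\widehat E_i$ are natural quantities to estimate.

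\appendix
\section{The summation limit}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Insert exponential latent variables into \eqref{eq:imrep} and use
\eqref{eq:exp}. This shows that every column of a matrix representing $\B$ has
the form $\col(v,Tv)$, with both $v$ and $Tv$ polynomial.

Let $\tau_i$ be the width of block column $i$ in \eqref{eq:stair}, let
$\tau_{k+1}:=0$, and let $e_i$ be the number of columns of $M_i$. Block row $i$
has $\tau_i-e_i$ rows and $E_{i,i+1}$ is injective, so
$e_i\leq\tau_i-\tau_{i+1}$. By the injectivity of $\widehat E_1$ and
Corollary~\ref{cor:pencil},
\[
  \sum_{i=1}^k(i-1)e_i\leq\sum_{i=2}^k\tau_i=\rank E_0=(L-1)m+n.
\]
Since $\sum_{i\geq L}e_i=m$, we get $\sum_{i\geq L}(i-L)e_i\leq n$. The columns
of $M_*$ are linearly independent by Step~3, and by \eqref{eq:deg} their
degrees add up to at most $n$. In particular $\deg M\leq n$.

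If $\deg M=n$, then $m-1$ of these columns are constant. For such a column,
$C(sI-A)^{-1}Bv$ is constant and strictly proper, hence zero. So $Tv=Dv$, and
$Bv=0$ by observability. The $m-1$ vectors $v$ are therefore linearly
independent elements of $\ker B$. Consequently, $\rank B\geq2$ implies
$\deg M\leq n-1$.

Finally, let $\rank B=1$, and let $b$ span $\im B$. Suppose that a matrix of
degree less than $n$ represents $\B$. For any of its columns, write
$Bv(s)=\varphi(s)b$ with a scalar polynomial $\varphi$ of degree less than $n$.
Then $\varphi(s)C(sI-A)^{-1}b$ is polynomial, so its strictly proper part
$C(sI-A)^{-1}\varphi(A)b$ vanishes. Observability gives $\varphi(A)b=0$. By
controllability, $b,Ab,\dots,A^{n-1}b$ are linearly independent, so
$\varphi=0$. All represented inputs thus satisfy $Bu=0$. This is impossible,
because every $u\in L^2$ occurs as an input in $\B$.
\end{proof}

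\end{document}
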